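\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Efficient Kriging Using Predictive Stacking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when Bayesian predictive stacking of conjugate Mat\'ern models predicts a noisy Gaussian random field as well as kriging with the true covariance. If the sites fill a bounded region uniformly, it is enough to stack one sufficiently smooth kernel over a fine grid of noise-to-spatial variance ratios. The mean squared error for the latent field, divided by that of the true kriging predictor, then tends to one. This holds even when every candidate has the wrong smoothness, in which case no convex combination of a bounded number of candidates is efficient and the stacking weights converge to an explicit Lamperti distribution. For general site densities and several kernels we give a necessary and sufficient condition for efficiency. These results hold in every dimension, for stacking of means and for stacking of predictive densities.
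\end{abstract}

\maketitle

\section{Introduction}

Kriging is the optimal predictor of a Gaussian random field, but it requires the covariance function, and some covariance parameters cannot be estimated consistently on a bounded region \citep{Stein99,Zhang04}. \citet{ZTB} proposed to avoid estimating them. They fit conjugate Bayesian models over a grid of values of the Mat\'ern decay $\phi$, the smoothness $\nu$ and the noise-to-spatial variance ratio $\delta^2$, and combine the fits by stacking of means \citep{Breiman} or of predictive densities \citep{Yao}.

Their main guarantee for stacking, Theorem~3.4, assumes that the error of every candidate for the latent field tends to zero. It concludes that the prediction error of the stacked mean and the expected cross-validation criterion differ by $o(1)$. Both quantities tend to the nugget whatever the weights are. The theorem therefore does not separate good weights from bad ones, and it does not say what is lost by not knowing the covariance. Those questions concern the vanishing part of the error.

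Earlier work gives partial answers. \citet{WJ} show that an oversmoothed Mat\'ern kernel attains the optimal \emph{rate} on quasi-uniform designs if $\delta^2$ is a power of $n$ determined by the true smoothness. Optimal \emph{constants} have been associated with models that match the true high-frequency behavior; see \citet{Stein99}, the splines of estimated order in \citet{Stein93}, and the experiments with a nugget in \citet{TZB}. A separate literature compares a data-driven smoother with the best member or the best average in a given family \citep{Li87,HR,DS,BY}, including spatial families \citep{DvdL,Barnhard}. Such comparisons leave open how good the best average of Mat\'ern predictors is. In other regression problems, combinations can improve on the best single estimator \citep{CKT} or approach an optimal shrinkage rule \citep{LMS}.

Our main contribution is to characterize when stacking is asymptotically as accurate as kriging with the true covariance, and hence optimal among all predictors. With a fine grid of $\delta^2$, this happens exactly when the true smoothness is a candidate value, or when some candidate is smoother than the truth and the sites are asymptotically uniform. The second case rests on a classical identity of \citet{Lamperti} and \citet{Kato}, which we read as saying that the optimal filter for a rough field is a probability mixture of the filters for a smoother one. Related decompositions are used to compute with fields of given fractional smoothness \citep{BK}. We show that cross-validation finds the mixture without knowing the smoothness.

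Section~\ref{sec:models} describes the models and the two algorithms. Section~\ref{sec:theory} states the results on prediction error, efficiency and the limiting weights. Section~\ref{sec:impl} gives an explicit grid and an example, and Section~\ref{sec:concl} discusses the scope of the results. Proofs are in the appendices.

\section{Spatial models and stacking algorithms}\label{sec:models}

\subsection{Overview}
Let $\calD\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain, with units chosen so that its volume is one. At sites $s_1,\dots,s_n\in\calD$, which may change with $n$, we observe
\[
y_i=z(s_i)+\eps_i .
\]
The $\eps_i$ are independent $\mathcal N(0,\tau_0^2)$ variables with $\tau_0^2>0$. The field $z$ is centered, Gaussian and independent of them, with covariance $\int e^{\mathrm i\omega\cdot(s-s')}f_0(\omega)\,d\omega$. Expectations refer to this model with the sites held fixed. The true kriging predictor is $m_0(s)=\E\{z(s)\mid y\}$.

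\subsection{Conjugate Bayesian spatial models}
Candidate $g\in\{1,\dots,G\}$ fixes $(\phi_g,\nu_g,\delta_g^2)$. Its Mat\'ern correlation function has spectral density
\[
f_g(\omega)=\frac{c_g}{(\phi_g^2+|\omega|^2)^{\alpha_g}},\qquad
\alpha_g=\nu_g+\frac d2,\qquad c_g=\frac{\Gamma(\alpha_g)\phi_g^{2\nu_g}}{\pi^{d/2}\Gamma(\nu_g)} .
\]
Let $R_g$ be the correlation matrix of the sites and $J_g(s)$ the vector of their correlations with $s$. As in \citet[Section~3]{ZTB}, the candidate model is
\[
y\mid\sigma^2\sim\mathcal N\{0,\sigma^2(R_g+\delta_g^2I)\},\qquad \sigma^2\sim\mathrm{IG}(a_\sigma,b_\sigma),
\]
with fixed $a_\sigma,b_\sigma>0$ and nugget $\tau^2=\delta_g^2\sigma^2$. Its posterior mean for $z(s)$ and its smoother matrix are
\[
m_g(s)=J_g(s)^\T(R_g+\delta_g^2I)^{-1}y,\qquad S_g=R_g(R_g+\delta_g^2I)^{-1}.
\]
Let $T_g$ have zero diagonal and off-diagonal entries $S_{g,ij}/(1-S_{g,ii})$. The leave-one-out predictive density $p_g(y_i\mid y_{-i})$ is Student's $t$ with $2a_\sigma+n-1$ degrees of freedom, location $(T_gy)_i$ and squared scale
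\begin{equation}\label{eq:scale}
v_{g,i}=\frac{2b_\sigma\delta_g^2+\delta_g^2\,y_{-i}^\T(R_{g,-i}+\delta_g^2I)^{-1}y_{-i}}{(2a_\sigma+n-1)(1-S_{g,ii})},
\end{equation}
where the subscript $-i$ removes the $i$th site.

\subsection{Stacking algorithms}
Weights $w$ are always nonnegative and sum to one. A subscript $w$ denotes a weighted average over the candidates, as in $m_w=\sum_gw_gm_g$ and $S_w=\sum_gw_gS_g$. \emph{Stacking of means} minimizes $\mathrm{CV}$ and \emph{stacking of predictive densities} maximizes $\mathrm{LS}$, where
\[
\mathrm{CV}(w)=\frac1n\sum_{i=1}^n\{y_i-(T_wy)_i\}^2,\qquad
\mathrm{LS}(w)=\frac1n\sum_{i=1}^n\log\sum_{g=1}^Gw_g\,p_g(y_i\mid y_{-i}).
\]
We write $\hat w$ for any measurable optimizer. The stacked predictor is $m_{\hat w}$, and the stacked posterior is the mixture of the candidate posteriors with weights $\hat w$.

\section{Theoretical results}\label{sec:theory}

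\subsection{Assumptions}

\begin{assumption}[Field]\label{as:field}
The density $f_0$ is continuous and positive, and $|\omega|^{2\alpha_0}f_0(\omega)\to c_0\in(0,\infty)$ as $|\omega|\to\infty$, where $\alpha_0=\nu_0+d/2$ and $\nu_0>0$.
\end{assumption}

This includes every Mat\'ern field of smoothness $\nu_0$. Let $\mu_n$ be the empirical distribution of the sites, and let $\mu$ be a probability measure with a continuous positive density $p$ on $\calD$.

\begin{assumption}[Infill]\label{as:design}
For each $n$, $\calD$ has a finite partition into Borel sets $Q$ of positive measure and diameter at most $\ell_n$, such that $n\ell_n^d\le(\log n)^{O(1)}$ and $\max_Q|\mu_n(Q)/\mu(Q)-1|\to0$.
\end{assumption}

Regular lattices in a cube satisfy this with $p\equiv1$. Independent draws from $\mu$ satisfy it almost surely. Indeed, the Voronoi cells of a maximal $(n^{-1}\log^2n)^{1/d}$-separated subset of $\calD$ have mass of order $n^{-1}\log^2n$, so Bernstein's inequality and the Borel--Cantelli lemma apply. The assumption differs from the fill-distance condition of \citet{ZTB}: it requires a limiting density, but it admits random sites.

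Put $\delta_0^2=\tau_0^2$ and define the \emph{bandwidths}
\begin{equation}\label{eq:band}
h_g=\left\{\frac{\delta_g^2}{(2\pi)^dc_g\,n}\right\}^{1/(2\alpha_g)},\qquad g=0,1,\dots,G .
\end{equation}

\begin{assumption}[Candidates]\label{as:cand}
The pairs $(\phi_g,\nu_g)$ lie in a fixed finite set $G_\phi\times G_\nu\subset(0,\infty)^2$. The number $G$ and the values $\delta_g^2$ are nonrandom and may depend on $n$. They satisfy $G\le(\log n)^{O(1)}$ and
\begin{equation}\label{eq:range}
(n\gamma_n)^{-1/d}\le h_g\le\gamma_n,\qquad \gamma_n=\exp(-\sqrt{\log n}).
\end{equation}
\end{assumption}

Every fixed grid of $(\phi,\nu,\delta^2)$ qualifies for large $n$. We call the candidates \emph{dense} if, for each $\nu\in G_\nu$, the points $\log h_g$ with $\nu_g=\nu$ cut the interval $[\log(n\gamma_n)^{-1/d},\log\gamma_n]$ into pieces whose maximal length tends to zero. Constructing a dense grid requires no knowledge of $f_0$ or $\tau_0^2$.

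\subsection{Posterior prediction for stacking}
For weights $w$ that may depend on the data, put
\[
\calR(w)=\E\int_\calD(m_w-z)^2\,d\mu,\qquad \calR_0=\E\int_\calD(m_0-z)^2\,d\mu .
\]
Thus $\tau_0^2+\calR(w)$ is the mean squared error for a new observation at a site drawn from $\mu$. No predictor of $z$ has risk below $\calR_0$. Our first result refines Theorem~3.4 of \citet{ZTB} from an absolute to a relative error and assumes nothing about the errors of the candidates.

\begin{theorem}[Prediction error for stacking of means]\label{thm:oracle}
Let Assumptions~\ref{as:field}--\ref{as:cand} hold and let $\hat w$ minimize $\mathrm{CV}$. Then $\sup_{s\in\calD}\E\{m_{\hat w}(s)-z(s)\}^2\to0$, and
\[
\frac{\E\,\mathrm{CV}(\hat w)-\tau_0^2}{\calR(\hat w)}\to1,\qquad
\frac{\calR(\hat w)}{\E\min_w\int_\calD(m_w-z)^2\,d\mu}\to1 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:oracle}.\end{proof}

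To compare stacking with kriging, let $\calP$ be the set of probability measures on $\{\nu+d/2:\nu\in G_\nu\}\times[0,\infty]$. It is compact for weak convergence. For $s\in\calD$, $\xi\in\mathbb R^d\setminus\{0\}$ and $\pi\in\calP$, define
\[
H_\alpha(s,\xi)=\frac{p(s)}{p(s)+|\xi|^{2\alpha}},\qquad
H_\pi(s,\xi)=\int H_\alpha(s,x\xi)\,\pi(d\alpha,dx),
\]
where the integrand is $1$ at $x=0$ and $0$ at $x=\infty$. A candidate with bandwidth $xh_0$ multiplies a wave of frequency $\xi/h_0$ by approximately $H_\alpha(s,x\xi)$ near $s$ (Lemma~\ref{lem:symbol}). With $\iint$ denoting Lebesgue integration over $\calD\times\mathbb R^d$, set
\begin{equation}\label{eq:F}
F_*=\iint H_{\alpha_0},\qquad
F(\pi)=F_*+\iint\frac{(H_\pi-H_{\alpha_0})^2}{1-H_{\alpha_0}},\qquad
r_n=\frac{\tau_0^2}{(2\pi)^dnh_0^d}.
\end{equation}
Note that $r_n\asymp n^{-2\nu_0/(2\nu_0+d)}$. The following is the main result.

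\begin{theorem}[Efficiency of predictive stacking]\label{thm:eff}
Let Assumptions~\ref{as:field}--\ref{as:cand} hold with dense candidates, and let $\hat w$ be obtained by stacking of means or by stacking of predictive densities. Then $\calR_0\sim F_*r_n$, and
\[
\calR(\hat w)/\calR_0\to1
\]
if and only if at least one of the following conditions holds:
\begin{enumerate}
\item[(i)] $\nu_0\in G_\nu$;
\item[(ii)] $\nu_0<\max G_\nu$ and $p\equiv1$.
\end{enumerate}
If neither holds, then $\liminf\calR(\tilde w)/\calR_0>1$ for all data-dependent weights $\tilde w$. Whenever $\min G_\nu>\nu_0-d/2$, we have $\calR(\hat w)/\calR_0\to\min_{\calP}F/F_*$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:eff}.\end{proof}

On uniform designs, a single pair $(\phi,\nu)$ therefore gives efficient prediction for every field in Assumption~\ref{as:field} with $\nu_0\le\nu$. Compared with \citet[Corollary~4.4]{WJ}, the constant is optimal and the tuning does not use $\nu_0$. The next result shows that averaging is essential for this.

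\begin{proposition}[Inefficiency of model selection]\label{prop:select}
Let Assumptions~\ref{as:field}--\ref{as:cand} hold with $\nu_0\notin G_\nu$, and fix $k\ge1$. If the data-dependent weights $\tilde w$ have at most $k$ nonzero entries, then $\liminf\calR(\tilde w)/\calR_0>1$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:eff}.\end{proof}

This covers selection of one candidate by likelihood or by cross-validation. It also covers stacking over a fixed grid, so the grid in Theorem~\ref{thm:eff} must grow with $n$.

\subsection{Stacking weights and posterior inference}
For $0<\rho<1$, let $X_\rho$ have the Lamperti density
\[
\frac{\sin(\pi\rho)}{\pi}\,\frac{x^{\rho-1}}{x^{2\rho}+2x^\rho\cos(\pi\rho)+1},\qquad x>0 .
\]
It has the same law as $1/X_\rho$ and satisfies \citep{Lamperti,Kato}
\begin{equation}\label{eq:kato}
\E\,\frac1{1+tX_\rho}=\frac1{1+t^\rho},\qquad t>0 .
\end{equation}

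\begin{theorem}[Limit of the stacking weights]\label{thm:weights}
In the setting of Theorem~\ref{thm:eff}, let $p\equiv1$, $G_\phi=\{\phi\}$ and $G_\nu=\{\nu\}$ with $\nu>\nu_0$. Put $\rho=(2\nu_0+d)/(2\nu+d)$, and let $\delta_*^2\asymp n^{1-1/\rho}$ be the value of $\delta^2$ that gives this kernel the bandwidth $h_0$. For either algorithm, the following hold weakly, in probability:
\begin{enumerate}
\item[(a)] $\sum_g\hat w_g\,\mathrm{Dirac}(\delta_g^2/\delta_*^2)$ converges to the law of $X_\rho$;
\item[(b)] the stacked posterior of $(\tau^2,\delta_*^2\sigma^2)$ converges to the law of $(\tau_0^2,\tau_0^2X_\rho)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:eff}.\end{proof}

For one model with fixed $\delta^2$, \citet[Theorem~3.1]{ZTB} show that the posterior of $\sigma^2$ concentrates at $\tau_0^2/\delta^2$. Part~(b) gives the corresponding limit after stacking. The nugget is still recovered, while the spread of the posterior of $\log\sigma^2$ reflects only the mismatch in smoothness.

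\section{Implementation}\label{sec:impl}
A dense grid is obtained by taking the bandwidths $\gamma_n\exp(-j/\log\log n)$, $j=0,1,\dots$, that satisfy \eqref{eq:range}, and solving \eqref{eq:band} for $\delta^2$. It has $O(\log n\log\log n)$ points per kernel. After one eigendecomposition of the correlation matrix, all leave-one-out quantities for each value of $\delta^2$ cost $O(n^2)$ operations.

As an example, take an exponential covariance on $[0,1]$ with uniform sites, and fit only the smoothness $\nu=3/2$. Then $F_*=\pi$, and a point mass at $(2,x)$ has $F=3\pi(x+x^{-1})/(4\sqrt2)$. By \eqref{eq:lowerC} below, every rule that selects one candidate has limiting risk ratio at least $3\sqrt2/4\approx1.06$. Stacking has limiting ratio one. Here $\rho=1/2$, and the weights on $\delta_g/\delta_*$ converge to the standard half-Cauchy law.

\section{Conclusion and future work}\label{sec:concl}
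Stacking over the variance ratio removes the first-order cost of an oversmoothed kernel when the sites are asymptotically uniform, and only then. Our results concern the model without trend, leave-one-out criteria, and risk averaged over the prediction site. They give no rate for the convergence of the risk ratio and make no claim about the coverage of credible intervals. It would be useful to know whether spatially varying weights restore efficiency on nonuniform designs, and what is lost by using a fixed number of folds.

\appendix

\section{Limiting behavior of the kriging smoothers}\label{app:smooth}

Dividing the data by $\tau_0$, we assume $\tau_0=1$ in all proofs, and we take $n$ large. Constants in $\lesssim$ do not depend on $n$, on indices or on weights. We write $\ip{v}{v'}_n=n^{-1}\sum_iv_i\overline{v'_i}$, identifying a function with its values at the sites, and $\ip\cdot\cdot_\mu$ for the inner product of $L^2(\mu)$. Put $\jb\omega=(1+|\omega|^2)^{1/2}$ and $e_\omega(s)=e^{\mathrm i\omega\cdot s}$. The Sobolev space $W^\alpha$ on $\mathbb R^d$ has squared norm $\int\jb\omega^{2\alpha}|\hat f|^2$, with the unitary Fourier transform. Fix $\vartheta\in C_c^\infty(\mathbb R^d)$ equal to one on $\calD$, so that $\|\vartheta e_\omega\|_{W^\alpha}\lesssim\jb\omega^\alpha$.

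In this appendix a \emph{model} $g$ is a spectral density, either $f_0$ or one of the finitely many Mat\'ern densities, together with any $\delta_g^2$ whose bandwidth satisfies \eqref{eq:range}. The true model $g=0$ is included, with $R_0$ the true covariance matrix. Write $\gamma=\gamma_n$ and
\begin{equation}\label{eq:L}
L_g=(nh_g^d)^{-1},\qquad\text{so that}\qquad(\gamma n)^{-1}\le L_g\le\gamma .
\end{equation}
Note that $r_n\asymp L_0\asymp h_0^{2\nu_0}$, and that $\gamma^c(\log n)^C\to0$ for all $c,C>0$.

The first lemma is a comparison of norms of the kind used by \citet{Cox}.

\begin{lemma}\label{lem:sampling}
Fix $\alpha>d/2$ and put $N(f)^2=\|f\|_\mu^2+h^{2\alpha}\|f\|_{W^\alpha}^2$. Uniformly in $\ell_n\log n\le h\le1$ and $f,f'\in W^\alpha$,
\[
\sup_\calD|f|\lesssim h^{-d/2}N(f),\qquad|\ip f{f'}_n-\ip f{f'}_\mu|\le o(1)N(f)N(f').
\]
In particular, $N(f)^2\asymp\|f\|_n^2+h^{2\alpha}\|f\|_{W^\alpha}^2$.
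\end{lemma}
\begin{proof}
A Lipschitz domain has an extension operator that is bounded on all Sobolev spaces of nonnegative integer order at once \citep[Chapter~VI]{EStein}. By interpolation it yields $\tilde f$, equal to $f$ on $\calD$, with $\|\tilde f\|_{L^2}+h^\alpha\|\tilde f\|_{W^\alpha}\lesssim N(f)$. For $0<\kappa<\min(1,\alpha-d/2)$, the localized Sobolev embedding gives
\[
\sum_{j\in\mathbb Z^d}\|\tilde f(h\,\cdot)\|^2_{C^\kappa(j+[-2,2]^d)}\lesssim\|\tilde f(h\,\cdot)\|_{W^\alpha}^2\lesssim h^{-d}N(f)^2 .
\]
This proves the first bound. Each cell $Q$ lies in a cube $h(j+[-2,2]^d)$, and such a cube has mass $O(h^d)$. Hence
\[
\sum_Q\mu(Q)\sup_Q|f|^2\lesssim N(f)^2,\qquad
\sum_Q\mu(Q)(\operatorname{osc}_Qf)^2\lesssim(\ell_n/h)^{2\kappa}N(f)^2 .
\]
Now $|\int_Qf\overline{f'}\,d(\mu_n-\mu)|\le\mu(Q)\{o(1)\sup_Q|ff'|+\operatorname{osc}_Q(f\overline{f'})\}$. Sum over $Q$ and use the Cauchy--Schwarz inequality.
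\end{proof}

Put $q_g=c_g/f_g$, so that $q_g(\omega)\asymp\jb\omega^{2\alpha_g}$ and $q_g(\omega)\sim|\omega|^{2\alpha_g}$ at infinity. On $W^{\alpha_g}$ define
\[
\ip f{f'}_g=h_g^{2\alpha_g}\int q_g\,\hat f\,\overline{\hat{f'}},\qquad[f,f']_g=\ip f{f'}_n+\ip f{f'}_g,
\]
with norms $\|f\|_g$ and $[f]_g$. The first form is $\delta_g^2/n$ times the reproducing kernel inner product. Thus the kriging fit $M_gv=J_g(\cdot)^\T(R_g+\delta_g^2I)^{-1}v$ minimizes $\|v-f\|_n^2+\|f\|_g^2$, with minimum $\ip{(I-S_g)v}v_n$. It is characterized by $[M_gv,f]_g=\ip vf_n$ for all $f$. It follows that
\begin{equation}\label{eq:var}
[M_gv]_g^2=\ip{S_gv}v_n\le\|v\|_n^2,\quad
\|M_gv\|_g^2\le\ip{(I-S_g)v}v_n,\quad
[f-M_gf]_g\le\|f\|_g .
\end{equation}
Trying $f=0$ and $f=\vartheta e_\omega$ in the minimization gives
\begin{equation}\label{eq:wave}
\|(I-S_g)e_\omega\|_n^2\le\ip{(I-S_g)e_\omega}{e_\omega}_n\lesssim\min\{1,(h_g\jb\omega)^{2\alpha_g}\}.
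\end{equation}

\begin{lemma}\label{lem:point}
Uniformly in $g$, $i$ and $s\in\calD$,
\[
S_{g,ii}\lesssim L_g,\qquad\E\{M_g\eps(s)\}^2\lesssim L_g,\qquad\E\{z(s)-M_gz(s)\}^2\lesssim h_g^{2\min(\nu_g,\nu_0)} .
\]
Consequently $\|T_g-S_g\|_{\mathrm{op}}\lesssim L_g$ and $\sum_jT_{g,ij}^2\lesssim L_g$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sampling} and \eqref{eq:var} give $|M_gv(s)|^2\lesssim L_g\,v^\T S_gv$. Taking $s=s_i$ and $v$ the $i$th coordinate vector gives the first bound. Taking the supremum over Euclidean unit vectors gives the second.

The third variance is comparable to the supremum of $|f(s)-M_gf(s)|^2$ over the unit ball of $W^{\alpha_0}$. In the manner of \citet{NWW}, split $f=f^-+f^+$ into frequencies below and above $1/h_g$. Then $\|f^-\|_g\lesssim h_g^{\min(\alpha_g,\alpha_0)}$, so \eqref{eq:var} and Lemma~\ref{lem:sampling} give $|f^-(s)-M_gf^-(s)|\lesssim h_g^{\min(\nu_g,\nu_0)}$. Lemma~\ref{lem:sampling} with exponent $\alpha_0$ gives $|f^+(s)|\lesssim h_g^{\nu_0}$ and $\|f^+\|_n\lesssim h_g^{\alpha_0}$. The latter implies $|M_gf^+(s)|\lesssim h_g^{\nu_0}$.

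The last assertions follow from $I-T_g=\operatorname{diag}\{(1-S_{g,ii})^{-1}\}(I-S_g)$ and $S_g^2\le S_g$.
\end{proof}

We say that matrices $B=B_n$ with $\|B\|_{\mathrm{op}}\le1$ have \emph{symbol} $\beta(s,\xi)$ at scale $h=h_n$ if $\beta$ is continuous in $s$ and
\[
\|B(ue_{\xi/h})-\beta(\cdot,\xi)ue_{\xi/h}\|_n\to0\qquad\text{for all }\xi\ne0\text{ and }u\in C(\calD).
\]
Symbols add and multiply. Part~(i) below is a frequency-domain form of the equivalent kernel of \citet{Silverman}.

\begin{lemma}\label{lem:symbol}
Let $g$ and $k$ be sequences of models. Suppose that the spectral density of $g$ is fixed, with exponent $\alpha$, and that $h_g/h_k\to x\in[0,\infty]$.
\begin{enumerate}
\item[(i)] $S_g$ has symbol $H_\alpha(s,x\xi)$ at scale $h_k$.
\item[(ii)] If $0<x<\infty$ and $B$ has symbol $\beta$ at scale $h_k$, then
\[
(2\pi h_k)^d\tr(S_gB)\to\iint H_\alpha(s,x\xi)\beta(s,\xi).
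\]
\end{enumerate}
Moreover, $\tr(S_g^2)\gtrsim nL_g$ uniformly over all models.
\end{lemma}
\begin{proof}
(i) Put $\omega=\xi/h_k$, $t=x|\xi|$ and $H=H_\alpha(\cdot,x\xi)$, and suppose first that $x<\infty$. Since $\mu_n\to\mu$ weakly and $\|S_g\|_{\mathrm{op}}\le1$, it suffices to treat a class of continuous $u$ that is dense in $L^2(\mu)$. Take $u=\tilde u/H$, with $\tilde u$ smooth and compactly supported in the interior of $\calD$, and put $f=\tilde ue_\omega$. If $x=0$, then $H=1$ and \eqref{eq:var} gives $\|f-S_gf\|_n\lesssim(h_g\jb\omega)^\alpha\to0$.

If $0<x<\infty$, then $u-\tilde u=t^{2\alpha}\tilde u/p$, so for $f'\in W^\alpha$,
\begin{equation}\label{eq:resid}
[M_g(ue_\omega)-f,f']_g=t^{2\alpha}\ip{f/p}{f'}_n-\ip f{f'}_g .
\end{equation}
We claim that both terms on the right equal $t^{2\alpha}\int f\overline{f'}\,ds+o(1)[f']_g$, uniformly in $f'$. For the first, approximate $\tilde u/p$ uniformly by a function in $C_c^\infty$ and apply Lemma~\ref{lem:sampling}, noting that $h_g\jb\omega$ is bounded. For the second, put $b(\zeta)=h_g^{2\alpha}q_g(\omega+\zeta)$. Then $b\to t^{2\alpha}$ pointwise and $b+1/b\lesssim\jb\zeta^{2\alpha}$. The error is at most
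\[
\Big(\int|\widehat{\tilde u}|^2\,(b-t^{2\alpha})^2/b\Big)^{1/2}\|f'\|_g,
\]
and the integral tends to zero by dominated convergence. Taking $f'=M_g(ue_\omega)-f$ in \eqref{eq:resid} proves (i) in this case.

If $x=\infty$, let $S'$ be the smoother with the same kernel and bandwidth $Kh_k$, for fixed $K\ge1$. Eventually $S_g^2\le S_g\le S'$. Hence $\limsup\|S_g(ue_\omega)\|_n^2\le\int|u|^2H_\alpha(\cdot,K\xi)\,d\mu$, which tends to zero as $K\to\infty$.

(ii) We have $S_g=\delta_g^{-2}(I-S_g)^{1/2}R_g(I-S_g)^{1/2}$ and $R_g=\int e_\omega e_\omega^*f_g(\omega)\,d\omega$. With $v_\xi=(I-S_g)^{1/2}e_{\xi/h_k}$, this gives
\[
(2\pi h_k)^d\tr(S_gB)=\int\frac{\ip{Bv_\xi}{v_\xi}_n}{h_g^{2\alpha}q_g(\xi/h_k)}\,d\xi .
\]
By \eqref{eq:wave} the integrand is $O(\min\{1,|\xi|^{-2\alpha}\})$. By (i) and polynomial approximation, $(I-S_g)^{1/2}$ has symbol $(1-H)^{1/2}$. The integrand therefore converges to $\int\beta(1-H)p|x\xi|^{-2\alpha}ds=\int\beta H\,ds$, and dominated convergence proves (ii).

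The last assertion follows from (ii) with $k=g$ and $B=S_g$, by passing to subsequences.
\end{proof}

For weights $w$ let $\pi_w=\sum_gw_g\,\mathrm{Dirac}(\alpha_g,h_g/h_0)\in\calP$. For $\eta\ge0$ put
\begin{align*}
\bar V_\eta(w)&=\int_{|\omega|>\eta/h_0}\|(I-S_w)e_\omega\|_n^2f_0(\omega)\,d\omega+\frac1n\tr(S_w^2),\\
F_\eta(\pi)&=\iint\big\{\mathbf 1(|\xi|>\eta)(1-H_\pi)^2p\,|\xi|^{-2\alpha_0}+H_\pi^2\big\}.
\end{align*}
For nonrandom $w$ we have $\bar V_0(w)=\E\|m_w-z\|_n^2$. Completing the square shows that $F_0=F$. Call a sequence of nonrandom weights \emph{regular} if it uses only candidates with $\alpha_g>\nu_0$ and with $h_g/h_0$ in a fixed compact subset of $(0,\infty)$.

\begin{lemma}\label{lem:limit}
Suppose that $\pi_w\to\pi$ along a sequence of sample sizes. Then $\liminf\bar V_\eta(w)/r_n\ge F_\eta(\pi)$ for each $\eta\ge0$. If $w$ is regular, then $\bar V_0(w)/r_n\to F(\pi)$, and $\E\ip{(I-S_g)z}z_n\lesssim r_n$ whenever $w_g>0$.
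\end{lemma}
\begin{proof}
By compactness of $[0,\infty]$, the approximation in Lemma~\ref{lem:symbol}(i) with $k=0$ and $x=h_g/h_0$ is uniform in $g$. So $S_w$ has symbol $H_\pi$ at scale $h_0$. The first term of $\bar V_\eta(w)/r_n$ is
\[
\int_{|\xi|>\eta}\frac{\|(I-S_w)e_{\xi/h_0}\|_n^2}{h_0^{2\alpha_0}q_0(\xi/h_0)}\,d\xi,
\]
whose integrand converges to $\int(1-H_\pi)^2p|\xi|^{-2\alpha_0}ds$. Fatou's lemma gives the lower bound for this term. For regular $w$, \eqref{eq:wave} bounds the integrand by a multiple of $\min(|\xi|^{-2\alpha_0},|\xi|^{2\alpha'-2\alpha_0})$ for some $\alpha'\in(\nu_0,\alpha_0]$. This function is integrable, which gives convergence. The same bound gives $\E\ip{(I-S_g)z}z_n\lesssim r_n$.

The second term is $(2\pi h_0)^d\sum_gw_g\tr(S_gS_w)$. If the ratios $h_g/h_0$ in use stay in a compact subset of $(0,\infty)$, it converges to $\iint H_\pi^2$ by Lemma~\ref{lem:symbol}(ii), again applied uniformly in $g$. This step also holds for weights with sum less than one. In general, take $K>1$ with $\pi(x=K)=0$. Drop the candidates with $h_g>Kh_0$, and raise all bandwidths below $h_0/K$ to $h_0/K$. The resulting matrix $S'$ satisfies $0\le S'\le S_w$, so $\tr(S_w^2)\ge\tr(S'^2)$. The compact case applies to $S'$, and its symbol increases to $H_\pi$ as $K\to\infty$. Monotone convergence completes the proof.
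\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Call an event \emph{overwhelming} if its complement has probability $O(n^{-k})$ for every $k$. Write $X\prec Y$ if, for some $C$, the bound $|X|\le(\log n)^CY$ holds on an overwhelming event, simultaneously for all indices and weights involved. A Gaussian polynomial $X$ of degree at most four satisfies $\mathbb P\{|X|>t(\E X^2)^{1/2}\}\le Ce^{-c\sqrt t}$ with absolute constants \citep[Chapter~6]{Janson}. Hence $X\prec(\E X^2)^{1/2}$ for any family of polynomially many such variables. We also use this conditionally on $z$.

The suprema over $w$ of $\|m_w-z\|_\mu^2$, of $\mathrm{CV}(w)$ and of $V(w)$ below have second moments bounded by a power of $n$, because $\sup_\calD|m_g|\lesssim\sqrt n\,\|y\|_n$. Complements of overwhelming events therefore contribute $o(r_n)$ to their expectations.

Define
\[
V(w)=\|(I-S_w)z\|_n^2+\frac1n\tr(S_w^2),\qquad A(w)=\sum_gw_gL_g^{1/2}.
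\]
For nonrandom $w$, $\E V(w)=\bar V_0(w)$. Since $\tr(S_gS_k)\ge0$, Lemma~\ref{lem:symbol} gives $V(w)\gtrsim\sum_gw_g^2L_g\ge A(w)^2/G$. With \eqref{eq:L}, this yields
\begin{equation}\label{eq:A}
A(w)\prec V(w)^{1/2},\qquad n^{-1/2}+\sum_gw_gL_g\le2\gamma^{1/2}A(w),\qquad V(w)\ge1/n .
\end{equation}
The next lemma follows the scheme of \citet{Li87} and \citet{HR}.

\begin{lemma}\label{lem:cv}
On an overwhelming event, and uniformly in $w$, each of $\|m_w-z\|_n^2$, $\|T_wy-z\|_n^2$ and $\mathrm{CV}(w)-\|\eps\|_n^2$ equals $\{1+o(1)\}V(w)$.
\end{lemma}
\begin{proof}
Condition on $z$, and let $P$ project onto the span of the $G$ vectors $(I-S_k)z$. Then $\|P\eps\|_n+\|PS_g\eps\|_n\prec n^{-1/2}$, so
\[
|\ip{(I-S_w)z}{\eps}_n|+|\ip{(I-S_w)z}{S_w\eps}_n|\prec\{V(w)/n\}^{1/2}.
\]
By Lemma~\ref{lem:point}, the three centered variables
\[
\ip{S_g\eps}{S_k\eps}_n-n^{-1}\tr(S_gS_k),\qquad\ip{T_g\eps}\eps_n,\qquad\ip{(T_g-S_g)z}\eps_n
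\]
are $\prec(L_g/n)^{1/2}$. Their weighted averages are thus $\prec A(w)n^{-1/2}$. By \eqref{eq:A} all these errors are $\prec\gamma^{1/2}V(w)$. This proves the first assertion and shows that $\ip{T_wy-z}\eps_n=o(V(w))$. The second assertion follows from $\|(T_w-S_w)y\|_n\prec\sum_gw_gL_g\prec\gamma^{1/2}V(w)^{1/2}$. For the third, expand $\mathrm{CV}(w)=\|\eps-(T_wy-z)\|_n^2$.
\end{proof}

We next pass from the observed sites to new ones.

\begin{lemma}\label{lem:transfer}
For any weights $\tilde w$ that are measurable functions of $(z,\eps)$,
\[
\E\|m_{\tilde w}-z\|_\mu^2=\{1+o(1)\}\,\E V(\tilde w)+o(r_n).
\]
Moreover, $\calR_0\sim F_*r_n$.
\end{lemma}
\begin{proof}
Let $t=\ell_n\log n$ and $\bar\alpha=d/2+\max(G_\nu\cup\{\nu_0\})$. Consider a finite sum $f=\sum_jf^{(j)}$ with $f^{(j)}\in W^{a_j}$ and $a_j\in\{\alpha_1,\dots,\alpha_G,\bar\alpha\}$. We claim that
\begin{equation}\label{eq:sum}
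\big|\,\|f\|_\mu-\|f\|_n\big|\le o(1)\|f\|_n+C\sum_jt^{a_j}\|f^{(j)}\|_{W^{a_j}} .
\end{equation}
Split each summand at frequency $1/t$. By Lemma~\ref{lem:sampling} with $h=t$, both norms of its high-frequency part are $\lesssim t^{a_j}\|f^{(j)}\|_{W^{a_j}}$. The sum $f^-$ of the low-frequency parts satisfies $t^{\bar\alpha}\|f^-\|_{W^{\bar\alpha}}\lesssim\sum_jt^{a_j}\|f^{(j)}\|_{W^{a_j}}$. Applying Lemma~\ref{lem:sampling} to $f^-$ with exponent $\bar\alpha$ proves \eqref{eq:sum}.

Split the spectral representation of the field at $1/t$ as $z=z^-+z^+$. Then
\[
\E\big(\|z^+\|_n^2+\|z^+\|_\mu^2+t^{2\bar\alpha}\|\vartheta z^-\|^2_{W^{\bar\alpha}}\big)\lesssim t^{2\nu_0}.
\]
By \eqref{eq:var} and \eqref{eq:wave},
\begin{align*}
\E\,t^{2\alpha_g}\|M_gz\|_{W^{\alpha_g}}^2&\lesssim\int\min\{1,(t\jb\omega)^{2\alpha_g}\}f_0(\omega)\,d\omega\lesssim(t^{2\alpha_g}+t^{2\nu_0})\log(1/t),\\
t^{\alpha_g}\|M_g\eps\|_{W^{\alpha_g}}&\lesssim(t/h_g)^{d/2}\ip{S_g\eps}\eps_n^{1/2}\prec\gamma^{1/2}L_g^{1/2}.
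\end{align*}
Since $t\le n^{-1/d}(\log n)^{O(1)}$, both expectations are $O(n^{-c}r_n)$ for some $c>0$. Apply \eqref{eq:sum} to $\sum_gw_g(M_gz+M_g\eps)-\vartheta z^-$, and use \eqref{eq:A}, Lemma~\ref{lem:cv} and the bound on $G$. On an overwhelming event we obtain, for all $w$,
\[
\big|\,\|m_w-z\|_\mu-V(w)^{1/2}\big|\le o(1)V(w)^{1/2}+Z,
\]
where $Z$ does not depend on $w$ and $\E Z^2=o(r_n)$. This proves the first assertion.

The same argument applies to the family consisting of the true model alone. For that model $\E\|m_0-z\|_n^2=\tr(S_0)/n\sim F_*r_n$, by Lemma~\ref{lem:symbol}(ii) with $B=I$.
\end{proof}

By Fatou's lemma $F$ is lower semicontinuous, so it attains its infimum on every nonempty closed subset of $\calP$.

\begin{lemma}\label{lem:lower}
Let $\mathcal C\subset\calP$ be closed and let $a<\min_{\mathcal C}F$. On an overwhelming event, $V(w)\ge ar_n$ for all $w$ with $\pi_w\in\mathcal C$.
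\end{lemma}
\begin{proof}
Fix $a'$ with $a<a'<\min_{\mathcal C}F$. There is $\eta>0$ such that $\bar V_\eta(w)\ge a'r_n$ for all such $w$ and all large $n$. Otherwise we could choose $n_j\to\infty$ and weights $w^{(j)}$ with $\bar V_{1/j}(w^{(j)})<a'r_{n_j}$ and $\pi_{w^{(j)}}\to\pi\in\mathcal C$. Since $\bar V_\eta$ decreases in $\eta$, Lemma~\ref{lem:limit} would give $F_\eta(\pi)\le a'$ for every $\eta>0$. Then $F(\pi)\le a'$, a contradiction.

Split $z=z^-+z^+$ into independent parts at frequency $\eta/h_0$, and let $\Sigma$ be the covariance matrix of $z^+$ at the sites. Then $\tr\Sigma\lesssim nr_n$. Also $\|\Sigma\|_{\mathrm{op}}\lesssim\sup n\|f\|_n^2$, where $f$ ranges over the functions in the unit ball of $W^{\alpha_0}$ with frequencies above $\eta/h_0$. By Lemma~\ref{lem:sampling} this is $\lesssim nh_0^{2\alpha_0}\lesssim1$.

Let $P$ project onto the span of the $G^2$ vectors $(I-S_g)(I-S_k)z^-$. Conditioning on $z^-$ gives $\|Pz^+\|_n^2\prec1/n$. Since $|\ip{(I-S_w)z^-}{(I-S_w)z^+}_n|\le\|(I-S_w)z^-\|_n\|Pz^+\|_n$, we have
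\[
\|(I-S_w)z\|_n^2\ge\|(I-S_w)z^+\|_n^2-\|Pz^+\|_n^2 .
\]
Each $\ip{(I-S_g)z^+}{(I-S_k)z^+}_n$ has variance $\lesssim\tr(\Sigma^2)/n^2\lesssim r_n/n$, and $nr_n$ grows like a power of $n$. Hence $V(w)\ge\bar V_\eta(w)-o(r_n)$ for all $w$, on an overwhelming event.
\end{proof}

Lemmas~\ref{lem:transfer} and~\ref{lem:lower} show that, for closed $\mathcal C$,
\begin{equation}\label{eq:lowerC}
\liminf\calR(\tilde w)/\calR_0\ge\min_{\mathcal C}F/F_*\qquad\text{whenever }\pi_{\tilde w}\in\mathcal C\text{ almost surely.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By convexity and Lemma~\ref{lem:point},
\[
\E\{m_{\hat w}(s)-z(s)\}^2\le\sum_g\E\{m_g(s)-z(s)\}^2\lesssim G\gamma^c\to0
\]
for some $c>0$. Lemma~\ref{lem:lower} with $\mathcal C=\calP$ gives $\E\min_wV(w)\gtrsim r_n$. By Lemma~\ref{lem:cv}, both $\E V(\hat w)$ and $\E\,\mathrm{CV}(\hat w)-1$ are asymptotic to $\E\min_wV(w)$. By Lemma~\ref{lem:transfer}, so is $\calR(\hat w)$. The same lemma, applied to a minimizer of $\|m_w-z\|_\mu$, gives
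\[
\{1-o(1)\}\,\E\min_wV(w)\le\E\min_w\|m_w-z\|_\mu^2\le\calR(\hat w).\qedhere
\]
\end{proof}

\section{Stacking of predictive densities}\label{app:dens}

\begin{lemma}\label{lem:dens}
If $\hat w$ maximizes $\mathrm{LS}$ and $w^\circ$ is regular, then $\E V(\hat w)\le\bar V_0(w^\circ)+o(r_n)$.
\end{lemma}

We use a variance bound of Efron--Stein type. Let $X_1,\dots,X_n$ be square-integrable, weakly differentiable functions of $\eps$ with $\E_iX_i=0$, where $\E_i$ integrates out $\eps_i$. For $i\ne j$ we have $\E X_iX_j=\E\{(X_i-\E_jX_i)(X_j-\E_iX_j)\}$. The Gaussian Poincar\'e inequality in one variable then gives
\begin{equation}\label{eq:ES}
\E\Big(\sum_iX_i\Big)^2\le\sum_i\E X_i^2+\sum_i\sum_{j\ne i}\E(\partial_jX_i)^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dens}]
\emph{Step 1: expansion of the score.}
Put $b_g=(T_g-I)z$, $\zeta_g=T_g\eps$ and
\[
\bar v_g=1+2b_\sigma\delta_g^2/n+\ip{(I-S_g)z}z_n .
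\]
For some $c\in(0,1/2]$,
\begin{equation}\label{eq:small}
b_{g,i}\prec\gamma^c,\qquad\bar v_g-1\prec\gamma^c,\qquad\zeta_{g,i}\prec L_g^{1/2},\qquad v_{g,i}-\bar v_g\prec\gamma^{1/2}L_g^{1/2}.
\end{equation}
The first three bounds follow from Lemma~\ref{lem:point} and $\delta_g^2/n\asymp h_g^{2\alpha_g}$. For the last, the numerator in \eqref{eq:scale} equals $2b_\sigma\delta_g^2+y^\T(I-S_g)y-(1-S_{g,ii})\{y_i-(T_gy)_i\}^2$. Its final term is $\prec1$, and expanding $y=z+\eps$ gives
\begin{equation}\label{eq:rss}
n^{-1}\{2b_\sigma\delta_g^2+y^\T(I-S_g)y\}-\bar v_g\prec n^{-1/2}+L_g\le2\gamma^{1/2}L_g^{1/2}.
\end{equation}

Let $\Lambda(x;e,v)=\mathcal N(x;e,v)/\mathcal N(x;0,1)-1$, where $e$ is first clipped to $[-1,1]$ and $v$ to $[0.9,1.1]$. By \eqref{eq:small}, clipping has no effect below on an overwhelming event. On this rectangle, $\Lambda$ and its derivatives in $(e,v)$ of order at most two are bounded by $\Psi(x)=Ce^{x^2/16}$, and $\E\Psi(\eps_i)^4<\infty$. There we also have
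\[
\E\Lambda(\eps_i;e,v)=0,\quad\E\{\eps_i\Lambda(\eps_i;e,v)\}=e,\quad\Lambda(x;0,1)=0,\quad\partial_e\Lambda(x;0,1)=x .
\]
Define
\[
u_{g,i}=\Lambda(\eps_i;b_{g,i}+\zeta_{g,i},v_{g,i}),\qquad\bar u_{g,i}=\Lambda(\eps_i;b_{g,i},\bar v_g).
\]
Where $x\prec1$ and $|e|+|v-1|\prec\gamma^c$, the derivatives just mentioned are $\prec1$. Hence
\begin{equation}\label{eq:taylor}
|u_{g,i}|+|\bar u_{g,i}|\prec\gamma^c,\qquad u_{g,i}-\bar u_{g,i}-\eps_i\zeta_{g,i}\prec\gamma^cL_g^{1/2}.
\end{equation}
At arguments $\prec1$, the Student and normal log densities differ by $\prec1/n$. So on an overwhelming event, uniformly in $w$,
\begin{equation}\label{eq:LS}
\mathrm{LS}(w)=\frac1n\sum_i\log\mathcal N(\eps_i;0,1)+\ip{u_w}1_n-\frac{1+o(1)}2\|u_w\|_n^2+o(V(w)).
\end{equation}

\emph{Step 2: the conditionally independent part.}
Fix $z$ in an overwhelming event on which $\|z\|_n\le\log n$ and the first two bounds in \eqref{eq:small} hold. Write $\E_z$ for the conditional expectation, and take products of vectors coordinatewise. Put
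\[
D(w)=\E_z\|\bar u_w-\eps b_w\|_n^2,\qquad U(w)=V(w)+D(w),\qquad\Delta_w=\eps\bar u_w-b_w .
\]
The vectors $\bar u_w$ and $\Delta_w$ each have independent centered coordinates. Since $\|b_w+(I-S_w)z\|_n\prec\sum_gw_gL_g$, \eqref{eq:A} gives
\[
\E_z\|\bar u_w\|_n^2=\|b_w\|_n^2+D(w)\lesssim U(w).
\]
We claim that
\begin{equation}\label{eq:indep}
\begin{gathered}
|\ip{\bar u_w}1_n|+\big|\|\bar u_w\|_n^2-\E_z\|\bar u_w\|_n^2\big|\prec\{U(w)/n\}^{1/2},\\
\|S_g^{1/2}\Delta_w\|_n\prec\gamma^{1/2}U(w)^{1/2}.
\end{gathered}
\end{equation}
Condition further on $\max_i|\eps_i|\le\log n$. This preserves independence, changes the moments used here by less than any power of $1/n$, and makes $|\bar u_{w,i}|$ and $|\Delta_{w,i}|$ at most one. Fix $w$ and any $C'$. Since $U(w)\ge1/n$, Bernstein's inequality gives the first bound with failure probability $O(\exp\{-(\log n)^{C'}\})$.

For the second bound, $S_{g,ii}\lesssim L_g$ shows that $\|S_g^{1/2}\Delta_w\|_n^2$ has mean $\lesssim L_gU(w)\log^2n$. A convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its median by $t$ with probability at most $4e^{-t^2/16}$ \citep{Talagrand}. Apply this to $\sqrt n\,\|S_g^{1/2}\Delta_w\|_n$, and use $n^{-1/2}\prec\gamma^{1/2}U(w)^{1/2}$. The second bound follows with the same failure probability.

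The simplex has an $n^{-2}$-net in $\ell^1$ of log-cardinality $O(G\log n)$, so for large $C'$ a union bound covers the net. The left sides in \eqref{eq:indep} and $U(w)$ are $O(1)$-Lipschitz in $w$, and $U(w)\ge1/n$. This extends the bounds to all $w$.

\emph{Step 3: the quadratic term.}
Expanding the square gives
\begin{align*}
\|\bar u_w+\eps\zeta_w\|_n^2={}&\|b_w+\zeta_w\|_n^2+D(w)+\big(\|\bar u_w\|_n^2-\E_z\|\bar u_w\|_n^2\big)\\
&+2\ip{\Delta_w}{\zeta_w}_n+\frac1n\sum_i(\eps_i^2-1)\zeta_{w,i}^2 .
\end{align*}
Since $b_w+\zeta_w=T_wy-z$, the first two terms sum to $\{1+o(1)\}U(w)$ by Lemma~\ref{lem:cv}. The third is $o(U(w))$ by \eqref{eq:indep} and \eqref{eq:A}. For the fourth, \eqref{eq:indep} gives $\|\Delta_w\|_n\prec U(w)^{1/2}$ and
\[
|\ip{\Delta_w}{\zeta_g}_n|\le\|S_g^{1/2}\Delta_w\|_n\|S_g^{1/2}\eps\|_n+\|\Delta_w\|_n\|(T_g-S_g)\eps\|_n\prec\{\gamma L_gU(w)\}^{1/2}.
\]
Averaging over $g$ bounds that term by $\prec\gamma^{1/2}U(w)$. For the fifth, apply \eqref{eq:ES} to $X_i=(\eps_i^2-1)\zeta_{g,i}\zeta_{k,i}$, noting that $\zeta_{g,i}$ does not depend on $\eps_i$. By Lemma~\ref{lem:point}, the polynomial $n^{-1}\sum_iX_i$ has second moment $\lesssim L_gL_k/n$. So the fifth term is $\prec A(w)^2n^{-1/2}$. Together with \eqref{eq:taylor} and \eqref{eq:A}, these estimates give
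\begin{equation}\label{eq:quad}
\|u_w\|_n^2=\{1+o(1)\}U(w)
\end{equation}
uniformly in $w$, on an overwhelming event.

\emph{Step 4: the linear term.}
Apply \eqref{eq:ES} to $X_i=u_{g,i}-\bar u_{g,i}$ given $z$, and then average over $z$. We have $\E_iX_i=0$ because neither $\zeta_{g,i}$ nor $v_{g,i}$ depends on $\eps_i$. By \eqref{eq:scale}, the gradient of $v_{g,i}$ has Euclidean norm $\lesssim|y_{-i}|/n$. Hence
\begin{gather*}
|X_i|\le\Psi(\eps_i)\{|\zeta_{g,i}|+\min(1,|v_{g,i}-\bar v_g|)\},\\
\sum_{j\ne i}(\partial_jX_i)^2\lesssim\Psi(\eps_i)^2(L_g+|y_{-i}|^2/n^2).
\end{gather*}
With \eqref{eq:small} and \eqref{eq:L}, this shows that $Y=\max_gL_g^{-1/2}|\ip{u_g-\bar u_g}1_n|$ satisfies $\E Y^2\le(\log n)^{O(1)}/n$. Using \eqref{eq:indep} and $A(w)Y\le\gamma A(w)^2+Y^2/\gamma$, we obtain
\begin{equation}\label{eq:lin}
|\ip{u_w}1_n|\le o(1)U(w)+Y^2/\gamma,\qquad\E Y^2/\gamma=o(r_n).
\end{equation}

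\emph{Step 5: comparison with $w^\circ$.}
By \eqref{eq:LS}, \eqref{eq:quad} and \eqref{eq:lin}, the inequality $\mathrm{LS}(\hat w)\ge\mathrm{LS}(w^\circ)$ implies
\[
V(\hat w)\le U(\hat w)\le\{1+o(1)\}\{V(w^\circ)+D(w^\circ)\}+CY^2/\gamma
\]
on an overwhelming event. Let $w_g^\circ>0$. Lemma~\ref{lem:limit} gives $\|b_g\|_n^2\lesssim\ip{(I-S_g)z}z_n\prec r_n$, and $\delta_g^2/n\asymp h_0^{2\alpha_g}\lesssim r_n$. Thus $\bar v_g-1\prec r_n$. Taylor's formula gives $|\bar u_{g,i}-\eps_ib_{g,i}|\lesssim\Psi(\eps_i)(b_{g,i}^2+\bar v_g-1)$. By convexity, $D(w^\circ)\prec\gamma^{2c}r_n+r_n^2$. Take expectations and use $\E V(w^\circ)=\bar V_0(w^\circ)=O(r_n)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:eff} and~\ref{thm:weights} and Proposition~\ref{prop:select}}\label{app:eff}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Lemma~\ref{lem:transfer} gives $\calR_0\sim F_*r_n$. Let $\calP'$ consist of the measures in $\calP$ carried by $\{\alpha>\nu_0\}$. We first show that, for both algorithms,
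\begin{equation}\label{eq:sandwich}
\min_{\calP}F\le\liminf\frac{\calR(\hat w)}{r_n}\le\limsup\frac{\calR(\hat w)}{r_n}\le\inf_{\calP'}F .
\end{equation}
The lower bound is \eqref{eq:lowerC}. For the upper bound take $\pi\in\calP'$ with $F(\pi)<\infty$, and let $\pi_K$ be its image when $x$ is clipped to $[1/K,K]$. As $K\to\infty$, $H_{\pi_K}\to H_\pi$ pointwise. Moreover,
\[
H_{\pi_K}\le H_\pi+\sum_\alpha H_\alpha,\qquad1-H_{\pi_K}\le1-H_\pi+\sum_\alpha(1-H_\alpha),
\]
where the sums run over the candidate exponents $\alpha>\nu_0$. For these exponents $H_\alpha^2$ and $(1-H_\alpha)^2|\xi|^{-2\alpha_0}$ are integrable. Dominated convergence in the formula for $F_0=F$ gives $F(\pi_K)\to F(\pi)$. Since the candidates are dense, there are regular weights $w^\circ$ with $\pi_{w^\circ}\to\pi_K$. Lemma~\ref{lem:limit}, with Lemma~\ref{lem:cv} or Lemma~\ref{lem:dens}, gives $\limsup\E V(\hat w)/r_n\le F(\pi_K)$. Lemma~\ref{lem:transfer} now proves \eqref{eq:sandwich}. If $\min G_\nu>\nu_0-d/2$, then $\calP'=\calP$, which proves the last assertion of the theorem.

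By \eqref{eq:F} and continuity, $F(\pi)=F_*$ if and only if
\begin{equation}\label{eq:match}
H_\pi(s,\xi)=H_{\alpha_0}(s,\xi)\qquad\text{for all }s\in\calD,\ \xi\ne0 .
\end{equation}
Under (i), the point mass at $(\alpha_0,1)$ solves \eqref{eq:match}. Under (ii), take a candidate exponent $\alpha>\alpha_0$ and put $\rho=\alpha_0/\alpha$. By \eqref{eq:kato} with $t=|\xi|^{2\alpha}$, the law of $(\alpha,X_\rho^{1/(2\alpha)})$ solves \eqref{eq:match}. Both solutions lie in $\calP'$, so \eqref{eq:sandwich} gives efficiency.

Conversely, suppose that $\pi$ solves \eqref{eq:match} and that (i) fails. Letting $|\xi|\to0$ and $|\xi|\to\infty$ shows that $\pi$ has no mass at $x=\infty$ or $x=0$. Mass on an exponent $\alpha<\alpha_0$ would give $H_\pi\gtrsim|\xi|^{-2\alpha}$ at infinity, contradicting \eqref{eq:match}. So $\pi$ is carried by $\{\alpha\ge\alpha'\}$ for some $\alpha'>\alpha_0$. In particular, $\nu_0<\max G_\nu$.

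Suppose also that $p(s')=\theta p(s)$ with $\theta>1$. Since $H_\alpha(s',\xi)=H_\alpha(s,\theta^{-1/(2\alpha)}\xi)$ and $H_\alpha$ decreases in $|\xi|$,
\begin{align*}
H_\pi(s',\xi)&\le H_\pi(s,\theta^{-1/(2\alpha')}\xi)=H_{\alpha_0}(s,\theta^{-1/(2\alpha')}\xi)\\
&<H_{\alpha_0}(s,\theta^{-1/(2\alpha_0)}\xi)=H_{\alpha_0}(s',\xi).
\end{align*}
This contradicts \eqref{eq:match}. Hence $p$ is constant and (ii) holds. Therefore, if both (i) and (ii) fail, then $\min_\calP F>F_*$, and \eqref{eq:lowerC} with $\mathcal C=\calP$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
The set $\mathcal C$ of measures supported on at most $k$ points is closed. If $\pi\in\mathcal C$ solved \eqref{eq:match}, the preceding proof would place all its atoms in $\{\alpha>\alpha_0,\ 0<x<\infty\}$. Then $1-H_\pi=o(|\xi|^{2\alpha_0})$ as $\xi\to0$, contradicting \eqref{eq:match}. So $\min_{\mathcal C}F>F_*$, and \eqref{eq:lowerC} applies.
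\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Let $\alpha=\nu+d/2$. Equation \eqref{eq:match} now reads
\[
\int(1+tx^{2\alpha})^{-1}\,d\pi=(1+t^\rho)^{-1},\qquad t>0 .
\]
By \eqref{eq:kato} and uniqueness for Stieltjes transforms, its only solution is the law $\pi_*$ of $(\alpha,X_\rho^{1/(2\alpha)})$. Let $\mathcal U$ be an open neighborhood of $\pi_*$, and choose $a<F_*<a'<\min_{\calP\setminus\mathcal U}F$. By Lemma~\ref{lem:lower}, on an overwhelming event,
\[
V(\hat w)/r_n\ge a+(a'-a)\,\mathbf 1(\pi_{\hat w}\notin\mathcal U).
\]
Theorem~\ref{thm:eff} and Lemma~\ref{lem:transfer} give $\E V(\hat w)/r_n\to F_*$. Taking expectations and letting $a\uparrow F_*$ shows that $\mathbb P(\pi_{\hat w}\notin\mathcal U)\to0$. Since $\delta_g^2/\delta_*^2=(h_g/h_0)^{2\alpha}$, this proves (a).

Under candidate $g$, the posterior of $\tau^2$ is $\mathrm{IG}\{a_\sigma+n/2,\ b_\sigma\delta_g^2+y^\T(I-S_g)y/2\}$. By \eqref{eq:small} and \eqref{eq:rss}, its mean tends to $\tau_0^2=1$ and its variance tends to zero, uniformly in $g$ on an overwhelming event. Under the same candidate, $\delta_*^2\sigma^2=\tau^2/(\delta_g^2/\delta_*^2)$. Part~(b) now follows from (a), because $1/X_\rho$ and $X_\rho$ have the same law.
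\end{proof}

\end{document}
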